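\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Gradual Domain Adaptation without the Manifold:\\
Finite-Sample Error Propagation for All VC Classes}
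\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how errors propagate when a classifier is carried from a labeled domain through $T$ unlabeled domains, with $n$ samples from each. Saberi et al.\ bound the propagation by a compatibility function, assuming a known distribution manifold and exactly known marginals. We show that reaching their bound can take exponentially many samples, and we give a guarantee that samples do reach. It is stated through the \emph{ambiguity} of the sequence, the error left undetermined by margin and drift constraints when unlabeled data is unlimited. For every class of VC dimension $V$ on every separable metric space, a proper learner that uses no manifold attains the ambiguity, with its parameters relaxed by $\gamma$, from $\widetilde O((V+\log T)/\gamma^2)$ samples per domain. The obstacle is that the robust loss of a VC class need not converge uniformly. We overcome it with a \emph{repair theorem}: with high probability, every hypothesis that is robust on the sample is close in probability to a classifier that is almost equally robust on the population. Three results follow: a sharp threshold for the elimination of error propagation; Bayes-optimal tracking of Gaussian mixtures by any VC class containing the halfspaces; and the minimax error on expandable manifolds, up to constant factors, for a general isoperimetric profile and over exponentially long horizons.
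\end{abstract}

\section{Introduction}

In gradual domain adaptation (GDA), a learner receives labeled data from a distribution $P_0$ and unlabeled data from $P_1,\ldots,P_T$, where consecutive distributions are close. It must classify $P_T$. Each domain is labeled with the help of the previous one, so mistakes can be passed on and can pile up. The basic theoretical question is when they do.

Saberi et al.\ \cite{saberi} asked for a general characterization of this propagation, and in particular for conditions under which the error does not grow with $T$. They assume that all $P_t$ lie on a known manifold $\G$, solve a distributionally robust optimization (DRO) problem restricted to $\G$, and bound the error by iterating a \emph{compatibility function}. Their general theorem needs the exact marginals. Their finite-sample theorems concern linear classifiers on Gaussian mixtures. This leaves open what can be achieved from samples with a general learnable class, and whether the learner needs to know the manifold.

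We address both questions. First, the compatibility bound has no general finite-sample version with polynomial sample size, even for threshold classifiers (Theorem~\ref{thm:compat}). Second, the information carried by margins and slow drift can always be extracted from samples. We measure this information by the ambiguity of the sequence, and show that minimizing the empirical mass near the decision boundary attains it for every VC class (Theorem~\ref{thm:main}). No manifold, expansion or smoothness is assumed. The sample size depends on the class only through its VC dimension, and it does not depend on the metric space.

The natural proof would use uniform convergence of the boundary mass, but this fails for classes of VC dimension one \cite{mhs}. Our main tool is a substitute that holds for all VC classes (Theorem~\ref{thm:repair}). A hypothesis that looks robust on the sample may not be robust, but it becomes so after a change on a set of very small probability. The learner never has to find this change. Its existence is enough to apply population arguments to the empirical minimizer, and no multiplicative constant is lost.

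We then study the cases considered in \cite{saberi}. Error propagation stops as soon as the correct decision boundary is lighter, by any fixed positive amount, than the boundary of every moderately wrong classifier (Theorem~\ref{thm:seq}). On Gaussian mixtures this gives the Bayes error with no knowledge of the model (Corollary~\ref{cor:gauss}). On expandable manifolds we determine the minimax error (Theorem~\ref{thm:minimax}). For expansion factor $1+c$ and boundary mass $\beta$, it is of order
\[
\min\Big\{1,\ \frac{\beta}{c}+\frac{V\log(1/c)}{cn}+Te^{-\Theta(cn)}\Big\}.
\]

Section~\ref{sec:prev} discusses earlier work. Section~\ref{sec:method} presents the method and its guarantees, and Section~\ref{sec:repair} the repair theorem. Sections~\ref{sec:gauss} and~\ref{sec:exp} treat Gaussian and expandable distributions, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

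\subsection{Previous Works}\label{sec:prev}

Kumar et al.\ \cite{kumar} analyze gradual self-training under a margin assumption and obtain a bound exponential in $T$. Wang et al.\ \cite{wang} and He et al.\ \cite{he} give bounds that add up the shifts along the path, as do recent analyses of flow-based methods \cite{chen,huang}. Saberi et al.\ \cite{saberi} give bounds free of $T$ on Gaussian and expandable manifolds. The idea that expansion should stop error propagation in GDA is theirs.

Expansion was used for co-training by Balcan et al.\ \cite{bby} and for self-training by Wei et al.\ \cite{wei}. Cai et al.\ \cite{cai} and Lang et al.\ \cite{lang} extend it to subpopulation shift and weak supervision. The population bound of order $\beta/c$ for one domain is due to \cite{wei,cai}. Their finite-sample results pass through uniform convergence of the consistency loss, which they establish for networks with large all-layer margin. Our sequential update is a zero-one version of the DIRT-T step of Shu et al.\ \cite{shu}. The ambiguity is a modulus of continuity in the spirit of Donoho and Liu \cite{dl}.

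Montasser et al.\ \cite{mhs} show that robust empirical risk minimization can fail for VC classes and that improper rules succeed. Montasser \cite{montasser} obtains sample complexity linear in $V$ by bagging; see also Hanneke and Shaeiri \cite{hs}. We use the central step of \cite{montasser}: after averaging over the sample, the worst perturbation no longer depends on the sample. That work builds a new robust predictor from labeled data. The repair theorem concerns all members of the class at once, uses no labels, and keeps the robust classifier close to the given one. The majority of three that we use to remove a logarithm comes from Aden-Ali et al.\ \cite{maj3}.

\subsection{Notations and Definitions}

Let $(\X,\rho)$ be a separable metric space and fix $r>0$. For $A\subseteq\X$, put
\[
\N(A)=\{x:\rho(x,x')<r\text{ for some }x'\in A\},\qquad \partial A=\N(A)\cap\N(A^c).
\]
Both sets are open, and $\N(A)\setminus A\subseteq\partial A$. We use the same notation on $\Z=\X\times\{\pm1\}$ with the metric $\rho(x,x')+r\one\{y\ne y'\}$, so neighbors in $\Z$ share their label.

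A \emph{classifier} is any Borel map $g:\X\to\{\pm1\}$. Its error set is $E_g=\{(x,y):g(x)\neq y\}$ and its error is $R_P(g)=P(E_g)$. Its \emph{boundary} $\partial g=\partial\{g=1\}$ consists of the points at which a perturbation smaller than $r$ can change the prediction. Note that $\partial E_g=\partial g\times\{\pm1\}$. For $A\subseteq\X$, we write $P(A)$ for the marginal probability.

The hypothesis class $\cH$ has VC dimension at most $V$, where $V\ge1$. As is customary, we take $\cH$ countable to avoid questions of measurability. The sequence $P_0,\ldots,P_T$, with $T\ge1$, is fixed in advance. We draw $n$ independent points from each $P_t$, with empirical measure $\hP_t$. Labels are revealed only for $t=0$.

Two distributions $P,P'$ are \emph{$\eta$-close} if they have a coupling $(Z,Z')$ with $\Pr(Z'\notin\N(Z))\le\eta$. A sequence is \emph{$\eta$-gradual} if consecutive terms are $\eta$-close. Let $\mathcal W^q_{p,\lambda}$ be the transport distance of \cite{saberi}, with cost $\|x-x'\|_p^q+\lambda\one\{y\neq y'\}$. By Markov's inequality, $\mathcal W^q_{p,\lambda}(P,P')<\eta\min\{r^q,\lambda\}$ implies $\eta$-closeness for the $\ell_p$ metric. For $\eta$-close distributions and any classifier $g$, the coupling gives
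\begin{equation}\label{eq:transfer}
R_{P'}(g)\le R_P(g)+P(\partial g)+\eta .
\end{equation}
For $b\ge0$ and $\gamma,\eps,\delta\in(0,1)$, our sample sizes are multiples of
\[
n_*(b,\gamma,\eps,\delta)=\frac{b+\gamma}{\gamma^2}\Big(V\log\frac{2}{\gamma\eps}+\log\frac2\delta\Big).
\]
The letter $C$ denotes a sufficiently large constant, universal unless stated otherwise.

\section{The Proposed Method: Gradual Domain Adaptation via Boundary Minimization}\label{sec:method}

We begin with the reason for leaving the compatibility function. In \cite{saberi}, $\cH$ and $\G$ are compatible according to $g_\lambda$ if, for each Wasserstein ball of radius $w$ centered in $\G$, the best single hypothesis has error at most $g_\lambda(w)$ on all members of $\G$ in the ball. If $g_\lambda(w)\le w/(3\lambda)$ and all steps have length at most $w_0$, their Corollary~2.4 gives error at most $w_0/\lambda$ for every horizon, provided that the marginals are known exactly.

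\begin{theorem}[Compatibility Does Not Control Finite Samples]\label{thm:compat}
For $\lambda\in(0,1)$ and $d\ge1$, there is a manifold $\G$ of distributions on $\mathbb R^{1+d}\times\{\pm1\}$ with the following properties. Thresholds on the first coordinate are compatible with $\G$ according to $g_\lambda(w)=w/(3\lambda)$, for the distance $\mathcal W^1_{2,\lambda}$. Yet if $nT\le\frac12e^{d/C}$, every learner has expected error at least $1/4$ on some sequence in $\G$ with steps of length at most $7\lambda/T$. This holds even if the learner knows $\G$ and $P_0$.
\end{theorem}

On these sequences the compatibility bound is $7/T$. The gap arises because a manifold can tie the labels to features of the marginal that samples do not reveal. We therefore use a measure that refers only to margins and drift.

\begin{definition}[Chains and Ambiguity]
Classifiers $g_0,\ldots,g_T$ form a \emph{$(\beta,\tau)$-chain} for $P_0,\ldots,P_T$ if
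\[
R_{P_0}(g_0)\le\tau,\qquad P_t(\partial g_t)\le\beta\quad(t\ge0),\qquad P_t(g_t\ne g_{t-1})\le\tau\quad(t\ge1).
\]
The \emph{ambiguity} $A_T(\beta,\tau)$ is the supremum of $R_{P_T}(g_T)$ over all such chains.
\end{definition}

A chain is an explanation of the data that an observer of $P_0$ and of the exact marginals cannot rule out. Under the usual GDA assumptions, the good classifiers form a chain. Indeed, suppose that the sequence is $\eta$-gradual and that each $P_t$ has some $h_t^*\in\cH$ with error at most $\alpha$ and boundary mass at most $\beta$. By \eqref{eq:transfer}, these form a $(\beta,2\alpha+\beta+\eta)$-chain. Our method searches for a chain on the samples.

\begin{framed}
\noindent\textbf{Algorithm 1: Minimum-Boundary Adaptation ($\mathsf{MBA}$)}

\smallskip
\noindent\textbf{Params:} $\cH$, $r$, and a radius $\Delta$.\quad
\textbf{Input:} $\hP_0$ and the marginals of $\hP_1,\ldots,\hP_T$.

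\smallskip
\noindent\textbf{Joint form:} choose $h_0,\ldots,h_T\in\cH$ minimizing $\max_t\hP_t(\partial h_t)$ subject to
\[
R_{\hP_0}(h_0)\le\Delta,\qquad \hP_t(h_t\neq h_{t-1})\le\Delta\quad(t\geq1).
\]
\textbf{Sequential form:} let $h_{-1}$ minimize $R_{\hP_0}$ over $\cH$. For $t=0,\ldots,T$, set
\begin{equation}\label{eq:step}
h_t\longleftarrow\argmin\big\{\hP_t(\partial h):\ h\in\cH,\ \hP_t(h\ne h_{t-1})\le\Delta\big\}.
\end{equation}
\textbf{Result:} $h_T$. Ties are broken by a fixed enumeration. If the joint program is infeasible, the result is arbitrary.
\end{framed}

\begin{theorem}[Samples Attain the Ambiguity]\label{thm:main}
Let $P_0,\ldots,P_T$ be any sequence that has a $(\beta,\tau)$-chain in $\cH$.

\emph{(i)} If $n\ge Cn_*(\beta+\tau,\gamma,\gamma,\delta/(T+1))$, then with probability at least $1-\delta$ the joint form of $\mathsf{MBA}$ with $\Delta=\tau+\gamma/4$ satisfies
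\[
R_{P_T}(h_T)\le A_T(\beta+\gamma,\tau+\gamma)+\gamma .
\]

\emph{(ii)} For every $A<A_T(\beta,\tau)$, there are a class $\cH'\supseteq\cH$ of VC dimension at most $V+\log_2(T+1)+1$ and a second sequence with the same source and the same marginals, which has a $(\beta,\tau)$-chain in $\cH'$. Every learner, even one that knows $\cH'$, $P_0$ and all marginals exactly, has expected error at least $A/2$ on one of the two sequences. If the first sequence is $\eta$-gradual, the second is $(\eta+\beta+2\tau)$-gradual.
\end{theorem}

Thus sampling acts only as a small relaxation of the two constraints, however $A_T$ grows with $T$. Part (ii) adds $T+1$ functions to the class, which changes the sample size in (i) by at most a factor $O(\log(2/\gamma))$. It shows that a guarantee valid for all VC classes cannot improve on $A_T/2$. A particular class with more structure may allow a smaller error.

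We next identify when the error does not propagate at all. In that case the sequential form suffices. Fix a scale $a\in(0,1/4]$ for the rest of the paper.

\begin{definition}[Local Ambiguity]
For a distribution $P$, let $\beta_P=\inf\{P(\partial h):h\in\cH,\ R_P(h)\le a/100\}$ and
\[
\psi_P(\gamma)=\sup\{R_P(g):\ g\text{ a classifier},\ R_P(g)\le a,\ P(\partial g)\le\beta_P+\gamma\}.
\]
\end{definition}

\begin{theorem}[Threshold for Eliminating Error Propagation]\label{thm:seq}
Let $\beta,\gamma,\eps,\eta\le a/100$. Suppose that the sequence is $\eta$-gradual, and that $\beta_{P_t}\le\beta$ and $\psi_{P_t}(\gamma)\le a/100$ for all $t$. If $n\ge Cn_*(\beta,\gamma,\eps,\delta/(T+1))$, then with probability at least $1-\delta$ the sequential form of $\mathsf{MBA}$ with $\Delta=a/4$ satisfies
\[
R_{P_t}(h_t)\le\psi_{P_t}(\gamma)+\eps\quad\text{and}\quad R_{P_t}(h_{t-1})\le a/10\qquad\text{for all }0\le t\le T.
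\]
\end{theorem}

The bound at time $t$ involves $P_t$ alone, and neither the drift nor the earlier errors appear in it. The hypothesis on $\psi$ says that every classifier with error in $(a/100,a]$ has boundary mass above $\beta_P+\gamma$. Any gap $\gamma>0$ is enough.

A tie is not enough. Take the uniform marginal on $[0,1]$, threshold classifiers, a true threshold in $[1/3,2/3]$, and small $r$. Every classifier with error at most $a$ has boundary mass at least $2r=\beta_P$. But the true threshold can slide from $1/2$ to either $1/3$ or $2/3$ without changing the data. After $O(1/\eta)$ steps, every learner has error at least $1/6$ in one of the two cases.

\section{Repairing Empirically Robust Classifiers}\label{sec:repair}

To analyze $\mathsf{MBA}$, we must draw a conclusion about the population from a small value of $\hP(\partial h)$. The following example, adapted from \cite{mhs}, shows that $P(\partial h)$ itself need not be small. Here and below, a graph is given distance $1$ between adjacent vertices and $2$ between other distinct vertices, and $r=3/2$.

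Let $\mu$ be uniform on vertices $x_1,\ldots,x_m$. For each $S\subseteq[m]$, add a vertex $v_S$ adjacent to the $x_i$ with $i\notin S$, and let $h_S$ be positive only at $v_S$. This class has VC dimension one. If $S$ indexes the sample, then $\widehat\mu(\partial h_S)=0$ while $\mu(\partial h_S)\ge1-n/m$. However, $h_S$ agrees almost everywhere with a constant classifier, which has no boundary. The next theorem says that a repair of this kind is always available.

\begin{theorem}[Repair Theorem]\label{thm:repair}
Let $\mu,\nu$ be probability measures on $\X$, let $b\in[0,1]$, and let $\widehat\mu$ be the empirical measure of $n\ge Cn_*(b,\gamma,\eps,\delta)$ samples from $\mu$. With probability at least $1-\delta$, for every $h\in\cH$ with $\widehat\mu(\partial h)\le b$ there is a classifier $g$ such that
\[
\nu(g\ne h)\le\eps\qquad\text{and}\qquad \mu(\partial g)\le\widehat\mu(\partial h)+\gamma .
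\]
\end{theorem}

The size $\eps$ of the repair enters only through a logarithm. The coefficient of $\widehat\mu(\partial h)$ is one, which is what makes Theorem~\ref{thm:seq} sharp. The measure $\nu$ is arbitrary, so a single repair can serve both the current domain and the next.

The proof divides $\cH$ into cells of small diameter. Suppose that some cell, with non-negligible probability, contains a hypothesis that looks more robust than any mixture from that cell really is. Condition on this event and average the offending hypothesis over the sample. The average is a fixed mixture from the cell, so its worst perturbation is a fixed map. For a fixed map the ordinary VC inequality applies, and it fails so rarely that it survives the conditioning. Hence the mixture is about as robust as the offenders appeared to be, which is a contradiction.

The same argument applies to the manifold-constrained dual objective of \cite{saberi}. Let $\F$ be any countable family of Borel maps $\Z\to\Z$, and let $\pi:\Z^2\to[0,1]$ be a Borel transport penalty. For a distribution $Q$ on $\cH$, define
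\[
\mathcal R(Q;P)=\sup_{f\in\F}\ \E_{h\sim Q}\,\E_{P}\big[\one\{f(Z)\in E_h\}-\pi(Z,f(Z))\big],
\]
and identify $h$ with the point mass at $h$. Theorem~4.6 of \cite{saberi} treats this objective for translations, halfspaces and Gaussian data. If a repair is allowed, the complexity of $\F$ plays no role.

\begin{theorem}[Repair for Constrained DRO]\label{thm:dro}
If $n\ge Cn_*(1,\gamma,\eps,\delta)$, then with probability at least $1-\delta$, every $h\in\cH$ admits a distribution $Q$ on $\{h'\in\cH:P(h'\ne h)\le\eps\}$ with $\mathcal R(Q;P)\le\mathcal R(h;\hP)+\gamma$.
\end{theorem}

\section{Bayes-Optimal Guarantees on Gaussian Generative Models}\label{sec:gauss}

Let $\X=\mathbb R^d$ with the Euclidean metric. Under $P_t$, let the label $y$ be uniform and let $X$ given $y$ be Gaussian with mean $y\boldsymbol\mu_t$ and covariance $\sigma^2I_d$. The Bayes error is $\Phi(-\|\boldsymbol\mu_t\|/\sigma)$, where $\Phi$ is the standard normal distribution function.

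\begin{corollary}[Gaussian Mixtures]\label{cor:gauss}
Let $\sigma\le r\le L-3\sigma$, and suppose that $\|\boldsymbol\mu_t\|\ge L$ and $\|\boldsymbol\mu_t-\boldsymbol\mu_{t-1}\|<r$ for all $t$. Let $\cH$ be any class of VC dimension at most $V$ that contains the homogeneous halfspaces with rational normals. Put $\beta=\Phi((r-L)/\sigma)$. If $\gamma\le1/500$ and
\[
n\ge C\,\frac{\beta+\gamma}{\gamma^2}\Big(V\log\frac1\gamma+\log\frac{T+1}{\delta}\Big),
\]
then with probability at least $1-\delta$, sequential $\mathsf{MBA}$ with $\Delta=1/16$ satisfies
\[
R_{P_t}(h_t)\le\Phi(-\|\boldsymbol\mu_t\|/\sigma)+2\gamma\qquad\text{for all }t\le T.
\]
\end{corollary}

Corollary~3.4 of \cite{saberi} gives error $2e^{-L^2/2\sigma^2}+O(\gamma)$ from $d\gamma^{-4}\log T$ samples, using linear classifiers and the Gaussian constraint. For linear classifiers on a single domain, self-training is known to approach the Bayes error \cite{frei}. Here the learner knows nothing about the model, and $\cH$ may be, for instance, a class of neural networks. The proof shows that near the Bayes rule, the excess error of an arbitrary classifier is at most its excess boundary mass.

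\section{Minimax Error on Expandable Distribution Manifolds}\label{sec:exp}

We now turn to the second family of \cite{saberi}. We also allow small sets to expand more slowly than large ones, as happens with heavy tails.

\begin{definition}[Expandable Manifold]
A \emph{profile} is a function $I(u)=u\,c(u)$ on $[0,a]$, where $c(\cdot)$ is nondecreasing with values in $[0,1/8]$. The manifold $\G(I,\beta)$ consists of all $P$ such that
\begin{enumerate}
\item $P(\N(E))\ge P(E)+I(P(E))$ for every Borel $E\subseteq\Z$ with $P(E)\le a$;
\item some $h^*\in\cH$ has $R_P(h^*)\le a/100$ and $P(\partial h^*)\le\beta$.
\end{enumerate}
\end{definition}

Condition 1 uses only the lower half of the $(C_1,C_2)$-expansion of \cite{saberi}. Suppose that both class-conditional laws expand by a factor $1+C_2r$ on sets of mass in $[\underline a,\bar a]$, and that both classes have probability at least $a/\bar a$. Considering the class that carries more of $E$ gives condition 1 with $c(u)=\min\{C_2r/2,1/8\}\one\{u\ge2\underline a\}$. We need neither upper expansion nor smoothness.

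Let $\mathfrak M$ be the minimax expected error on $P_T$ over $\eta$-gradual sequences in $\G(I,\beta)$, for the worst space $\X$ and class $\cH$ of VC dimension at most $V$. With the convention $\log(1/0)=\infty$, define
\begin{equation}\label{eq:fixed}
\eps_*=\sup\Big\{u\in(0,a]:\ I(u)\le\beta+\frac Vn\log\frac1{c(u)}\Big\}.
\end{equation}

\begin{theorem}[Minimax Error]\label{thm:minimax}
Fix $a\in(0,1/4]$ and $\eta\in(0,a/100]$. There is a constant $K=K(a,\eta)$ such that for every profile $I$ and all $\beta\ge0$, $V\ge2$ and $n,T\ge1$,
\[
\frac1K\min\big\{1,\ \eps_*+Te^{-KnI(a)}\big\}\ \le\ \mathfrak M\ \le\ K\big(\eps_*+Te^{-nI(a/200)/K}\big).
\]
The lower bound holds even if $P_0$ is known. The upper bound is attained by sequential $\mathsf{MBA}$ with $\Delta=a/4$ and a modified last step: apply \eqref{eq:step} separately to three disjoint parts of the last sample, each of size $\lfloor n/3\rfloor$, and return the majority vote.
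\end{theorem}

The learner does not use $I$, $\beta$ or $\eta$. For $I(u)=cu$ we obtain the rate in the introduction. In particular, the factor $\log(1/c)$ is necessary and no factor $\log n$ is. For $I(u)=u^{1+s}/8$ with fixed $s>0$, $\beta\le1$ and $n\ge2V$, we obtain $\eps_*\asymp(\beta+\frac Vn\log\frac nV)^{1/(1+s)}$. In both cases the error stays at order $\eps_*$ for a number of domains exponential in $n$, and in the worst case no learner can keep it there for more than exponentially many.

\section{Conclusions}\label{sec:concl}

A known manifold may carry information about the labels that polynomially many samples cannot reveal. The information carried by margins and slow drift can be recovered for every VC class, by a proper learner that is not told the manifold. The reason is the repair theorem, which replaces uniform convergence of the robust loss wherever the final goal is ordinary accuracy. Our results are statistical. They treat the programs in Algorithm~1 as solvable, and they assume that the domains do not react to the learner. Efficient implementations and adaptively chosen domains are not covered.

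\appendix

\section{Proofs of the Theorems and the Corollary}

We quote two standard results. The first is the relative deviation inequality \cite{vapnik,cgm}. Let $\mathcal D$ be a countable class of sets, and let $\Lambda$ be the logarithm of the expected number of its traces on $2n$ independent points from $P$. With probability at least $1-\delta$, every $D\in\mathcal D$ satisfies
\begin{equation}\label{eq:vc}
|P(D)-\hP(D)|\le\sqrt{\xi\max\{P(D),\hP(D)\}},\qquad \xi=\frac4n\Big(\Lambda+\log\frac8\delta\Big).
\end{equation}
The second is Haussler's bound \cite{haussler}. For any probability measure $\nu$ and $\zeta\in(0,1)$, the class $\cH$ can be partitioned into at most $(C/\zeta)^V$ cells such that $\nu(h\ne h')\le\zeta$ within each cell.

We also use four lemmas, proved in Appendix~\ref{app:lemmas}. Three are stated here, and the fourth where it is needed.

\begin{lemma}[Deviations]\label{lem:dev}
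Suppose that $\mathcal D$ has at most $(2ek/V)^{2V}$ traces on any $k\ge V$ points. Let $b\le1$ and $n\ge Cn_*(b,\gamma,1/2,\delta)$. With probability at least $1-\delta$, every $D\in\mathcal D$ satisfies:

\emph{(a)} $|P(D)-\hP(D)|\le\gamma$ whenever $\min\{P(D),\hP(D)\}\le b$;

\emph{(b)} $P(D)\le2\hP(D)+\gamma$ and $\hP(D)\le2P(D)+\gamma$.
\end{lemma}

By Sauer's lemma, this applies to any family of sets indexed by $h\in\cH$ in which membership of a point is decided by the values of $h$ at two given locations. It also applies to the sets $\{h\ne h'\}$ with $h,h'\in\cH$.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $\K$ be countable, let $\F$ be any nonempty set, and let $L:\K\times\F\to[0,1]$. Let $\widehat L(h)$, $h\in\K$, be nonnegative random variables. Suppose that for each fixed $f\in\F$,
\[
\Pr\big(\exists h\in\K:\ L(h,f)>\widehat L(h)\big)\le p .
\]
Let $v=\inf_Q\sup_f\E_{h\sim Q}L(h,f)$, where $Q$ ranges over distributions on $\K$. Then for each $s>0$, with probability at least $1-p/s$, we have $v\le\widehat L(h)+s$ for all $h\in\K$.
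\end{lemma}

For a Borel function $q$ from $\X$ or $\Z$ to $[0,1]$, let $\overline q(x)$ and $\underline q(x)$ be its supremum and infimum on $\N(x)$, and put $\osc q=\overline q-\underline q$. An \emph{attack} is a pair $f=(f^+,f^-)$ of Borel maps with $f^\pm(x)\in\N(x)$ for all $x$.

\begin{lemma}[Co-area Formula]\label{lem:osc}
For every finite Borel measure $\mu$,
\[
\int_0^1\mu(\partial\{q>u\})\,du=\int\osc q\,d\mu=\sup_{\text{attacks }f}\int(q\circ f^+-q\circ f^-)\,d\mu .
\]
\end{lemma}

We prove the results of Section~\ref{sec:repair} first, since the upper bounds depend on them.

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
Let $\theta=\gamma/8$. Partition $\cH$ into $M\le(C/(\theta\eps))^V$ cells of $\nu$-diameter at most $\theta\eps$. For an attack $f$, define
\[
D_{h,f}=\{x:\ h(f^+(x))=1,\ h(f^-(x))=-1\}\subseteq\partial h,\qquad L(h,f)=\mu(D_{h,f}).
\]
Put $\widehat L(h)=\widehat\mu(\partial h)+\gamma/4$ if $\widehat\mu(\partial h)\le b$, and $\widehat L(h)=1$ otherwise.

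Let $p=\gamma\delta/(4M)$, so that $\log(2/p)=O(V\log\frac2{\gamma\eps}+\log\frac2\delta)$. For a fixed attack $f$, our sample size allows us to apply Lemma~\ref{lem:dev}(a) to $\{D_{h,f}:h\in\cH\}$ with accuracy $\gamma/4$ and failure probability $p$. Since $\widehat\mu(D_{h,f})\le\widehat\mu(\partial h)$, it gives $L(h,f)\le\widehat L(h)$ for all $h$, with probability at least $1-p$.

Apply Lemma~\ref{lem:exchange} to each cell with $s=\gamma/4$. Its conclusion holds for all cells with probability at least $1-Mp/s=1-\delta$. Assume this, and let $h$ satisfy $\widehat\mu(\partial h)\le b$. Choose a distribution $Q$ on the cell of $h$ that is within $\gamma/4$ of the infimum. Then
\[
\sup_f\E_{h'\sim Q}\,\mu(D_{h',f})\le\widehat\mu(\partial h)+3\gamma/4 .
\]
Let $q(x)=Q\{h':h'(x)=1\}$. For every attack, $q(f^+(x))-q(f^-(x))\le Q\{h':x\in D_{h',f}\}$. Hence Lemma~\ref{lem:osc} gives
\[
\int_0^1\mu(\partial\{q>u\})\,du\le\widehat\mu(\partial h)+3\gamma/4 .
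\]
Choose $u\in[\theta,1-\theta]$ at which the integrand is at most its average over that interval, and let $g$ be positive exactly on $\{q>u\}$. Then $(1-2\theta)\mu(\partial g)\le\widehat\mu(\partial h)+3\gamma/4$, and so $\mu(\partial g)\le\widehat\mu(\partial h)+\gamma$.

Finally, $g(x)\ne h(x)$ implies $Q\{h':h'(x)\ne h(x)\}\ge\theta$. The left side has $\nu$-integral at most $\theta\eps$, so Markov's inequality gives $\nu(g\neq h)\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dro}]
Partition $\cH$ into $M\le(C/\eps)^V$ cells of $P$-diameter at most $\eps$. Set
\[
L(h,f)=\tfrac12\big(1+\E_P[\one\{f(Z)\in E_h\}-\pi(Z,f(Z))]\big),\qquad
\widehat L(h)=\tfrac12\big(1+\mathcal R(h;\hP)+\gamma/2\big).
\]
For fixed $f$, apply Lemma~\ref{lem:dev}(a) to the sets $f^{-1}(E_h)$ and Hoeffding's inequality to the penalty, each with accuracy $\gamma/4$. This verifies the hypothesis of Lemma~\ref{lem:exchange} with $p=\gamma\delta/(8M)$. Use that lemma on each cell with $s=\gamma/8$, and choose $Q$ within $\gamma/8$ of the infimum. Then $\frac12(1+\mathcal R(Q;P))\le\widehat L(h)+\gamma/4$, which is the claim.
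\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compat}]
We use a collision argument, as in \cite{bdu}. Take a set $S$ of $M\ge e^{2d/C}$ points in the ball of radius $6\lambda$ in $\mathbb R^d$, at mutual distance at least $6\lambda$, with $M$ even. Such a set exists because there are exponentially many unit vectors with pairwise inner products at most $1/2$. Split $S$ into pairs.

Let $s\in[0,1]$ be rational, and let $B\subset S$ contain one point of each pair. Define $P^{s,B}$ to be the law of $((U,W),y)$, where $U$ is uniform on $[0,1]$, $y=\sign(U-s)$, and $W$ is independent with law $(1-s)\mathrm{Unif}(S)+s\,\mathrm{Unif}(B)$. Let $\G$ consist of these distributions.

The law of $W$ is at total variation distance $s/2$ from $\mathrm{Unif}(S)$. By the triangle inequality and the separation of $S$,
\[
\mathcal W^1_{2,\lambda}(P^{s,B},P^{s',B'})\ge6\lambda\cdot|s-s'|/2 .
\]
The threshold at $s$ has error $|s-s'|$ on $P^{s',B'}$. This proves compatibility.

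Compare the constant sequence with $s=0$ and the sequence $P_t=P^{t/T,B}$ with uniformly random $B$. A step of the latter moves $W$ by at most $12\lambda$ with probability $1/(2T)$ and flips the label with probability $1/T$. Its length is therefore at most $7\lambda/T$. In both experiments, the pairs containing the $nT$ observed values of $W$ are independent and uniform. Given that these pairs are distinct, the data have the same law in both. So the two laws of the data are within $(nT)^2/M\le1/4$ in total variation.

Let $R$ and $R_B$ be the errors of the output on $P^{0,B}$ and $P^{1,B}$; the first does not depend on $B$. The two distributions have opposite constant labels, and $\mathrm{Unif}(B)\le2\,\mathrm{Unif}(S)$. Hence $R_B\ge(1-2R)_+$. Writing $\E_0,\E_1$ for the two experiments, we get $\E_1R_B\ge1-2\E_0R-1/4$. One of $\E_0R$ and $\E_1R_B$ is thus at least $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
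(i) Let $(h^*_t)$ be a $(\beta,\tau)$-chain in $\cH$. Put $b=\min\{1,\beta+\tau+\gamma\}$ and $P_{T+1}=P_T$. For each $t$, apply Lemma~\ref{lem:dev}(a) with accuracy $\gamma/4$ to the disagreement sets, to the error sets, and to the single set $\partial h_t^*$. Also apply Theorem~\ref{thm:repair} with accuracy $\gamma/2$, repair size $\gamma/8$, and $\nu$ the marginal of $\frac12(P_t+P_{t+1})$. All conclusions hold together with probability at least $1-\delta$.

On this event $(h_t^*)$ is feasible, with objective at most $\beta+\gamma/4$. So $\hP_t(\partial h_t)\le\beta+\gamma/4$ for every $t$. Let $g_t$ be the repair of $h_t$. Then $P_t(\partial g_t)\le\beta+\gamma$, and $g_t$ differs from $h_t$ with probability at most $\gamma/4$ under each of $P_t$ and $P_{t+1}$. Feasibility of $(h_t)$ gives
\[
P_t(g_t\ne g_{t-1})\le P_t(h_t\ne h_{t-1})+\gamma/2\le\tau+\gamma,
\]
and likewise $R_{P_0}(g_0)\le\tau+\gamma$. Thus $(g_t)$ is a $(\beta+\gamma,\tau+\gamma)$-chain, and $R_{P_T}(h_T)\le R_{P_T}(g_T)+\gamma/4$ proves the bound.

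(ii) Take a $(\beta,\tau)$-chain $(g_t)$ with $R_{P_T}(g_T)>A$, and let $\cH'=\cH\cup\{g_0,\ldots,g_T\}$. The VC dimension of a union of two classes is at most the sum of their dimensions plus one, which gives the stated bound. Let $Q_0=P_0$. For $t\ge1$, let $Q_t$ be the law of $(X,g_t(X))$ with $X$ drawn from the marginal of $P_t$. The chain conditions involve only the source and the marginals, so $(g_t)$ is also a chain for $(Q_t)$. The learner has the same input in both cases, and every classifier $h$ satisfies $R_{P_T}(h)+R_{Q_T}(h)\ge R_{P_T}(g_T)$. This proves the lower bound.

For the last claim, use the coupling of the features $X,X'$ of $P_{t-1},P_t$. If $\rho(X,X')<r$, $X\notin\partial g_{t-1}$ and $g_t(X')=g_{t-1}(X')$, then $g_t(X')=g_{t-1}(X)$. These conditions fail with probability at most $\eta+\beta+\tau$. For $t=1$ we add the probability, at most $\tau$, that the source label differs from $g_0(X)$.
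\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
The induction step is the following lemma.

\begin{lemma}[One Step]\label{lem:step}
Let $P,P'$ be $\eta$-close. Suppose that $\beta_P\le\beta$ and that $\beta,\gamma,\eps,\eta,\psi_P(\gamma)\le a/100$. Draw $n\ge Cn_*(\beta,\gamma,\eps,\delta)$ samples from $P$. With probability at least $1-\delta$, the following holds for every $h^\circ\in\cH$ with $R_P(h^\circ)\le a/10$. In the program \eqref{eq:step} centered at $h^\circ$ with $\Delta=a/4$, every hypothesis with error at most $a/100$ is feasible, and the minimizer $h$ satisfies
\[
R_P(h)\le\psi_P(\gamma)+\eps,\qquad R_{P'}(h)\le a/10 .
\]
\end{lemma}

Some hypothesis has error at most $a/100$ on $P_0$. By Lemma~\ref{lem:dev}(b) for the error sets, with probability at least $1-\delta/2$ the hypothesis $h_{-1}$ has empirical error at most $3a/100$ and true error at most $7a/100$. Now apply Lemma~\ref{lem:step} to each pair $(P_t,P_{t+1})$, with $P_{T+1}=P_T$ and failure probability $\delta/(2T+2)$. The lemma is uniform in $h^\circ$, so reusing the source sample at $t=0$ is allowed. Induction on $t$ completes the proof.
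\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Rescale so that $\sigma=1$, and take $a=1/4$. The coupling $X'=X+y(\boldsymbol\mu_t-\boldsymbol\mu_{t-1})$ shows that the sequence is $0$-gradual. Fix $P=P_t$, let $m=\|\boldsymbol\mu_t\|\ge r+3\geq4$, and define
\[
G(s)=\Phi(r-s)-\Phi(-r-s),\qquad F(s)=G(s)-\Phi(-s).
\]
The function $G$ decreases on $[0,\infty)$. A homogeneous halfspace with unit normal $w$ has boundary mass $G(\langle w,\boldsymbol\mu_t\rangle)$ and error $\Phi(-\langle w,\boldsymbol\mu_t\rangle)$. Hence $\beta_P\le G(m)\le\beta\le\Phi(-3)<a/100$. Since $\Phi(-4)+1/500<a/100$, the result follows from Theorem~\ref{thm:seq} with $\eps=\gamma$ once we show
\[
\psi_P(\gamma)\le\Phi(-m)+\gamma .
\]

First, $F$ is convex on $[r+1,\infty)$. To see this, let $\chi(s)=s\Phi'(s)$, which decreases on $[1,\infty)$. For $s\ge r+1\ge2$,
\[
F''(s)=\chi(s-r)-\chi(s+r)-\chi(s)\ge\chi(s-1)-2\chi(s)>0,
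\]
because $\chi(s)/\chi(s-1)=\frac{s}{s-1}e^{1/2-s}\le2e^{-3/2}<\frac12$. As $F$ tends to zero at infinity, it is also nonincreasing on this interval.

Now let $g$ satisfy $R_P(g)\le1/4$ and $P(\partial g)\le G(m)+\gamma$. Write its two class-conditional errors as $\Phi(-s_+)$ and $\Phi(-s_-)$, with $s_\pm\ge0$. The Neyman--Pearson lemma gives $s_++s_-\le2m$. By the Gaussian isoperimetric inequality \cite{borell}, the $r$-neighborhood of a set of measure $\Phi(x)$ has measure at least $\Phi(x+r)$. Apply this to $\{g=1\}$ and to its complement, whose neighborhoods cover $\mathbb R^d$, under each class. We obtain
\[
P(\partial g)\ge\tfrac12\big(G(s_+)+G(s_-)\big).
\]
Since $G(r+1)\ge\Phi(-1)-\Phi(-3)>0.15$ and $P(\partial g)<0.01$, both $s_+$ and $s_-$ exceed $r+1$. Therefore
\[
P(\partial g)-R_P(g)\ge\tfrac12\big(F(s_+)+F(s_-)\big)\ge F\big(\tfrac{s_++s_-}{2}\big)\ge F(m).
\]
This says that $R_P(g)-\Phi(-m)\le P(\partial g)-G(m)\le\gamma$.
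\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, upper bound]
Let $R=2\eps_*$, which is positive. We may assume that $R$ is below a sufficiently small constant depending on $a$, since otherwise the bound is trivial. Put $c=c(R)$. By \eqref{eq:fixed}, $c>0$ and
\begin{equation}\label{eq:budget}
\beta+\frac Vn\log\frac1c\le cR .
\end{equation}
Every $P\in\G(I,\beta)$ has $P(\partial E)\ge cP(E)$ whenever $R\le P(E)\le a$. As $\N(E)\subseteq E\cup\partial E$, it follows that
\begin{equation}\label{eq:iso}
P(\N(E))\le R+\frac2cP(\partial E)\qquad\text{whenever }P(E)\le a .
\end{equation}

\paragraph{Reaching the last domain.}
Let $b=I(a/200)\ge ca/200$. By \eqref{eq:budget}, $\beta\le b/4$. A classifier with error in $[a/200,a]$ has boundary mass at least $b$, so $\psi_{P_t}(b/2)\le a/200$. Theorem~\ref{thm:seq} with $\gamma=b/2$ and $\eps=a/100$ applies once
\[
n\ge\frac{3C}{b}\Big(V\log\frac{400}{ab}+\log\frac{2(T+1)}\delta\Big).
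\]
Since $n\ge V\log(1/c)/(cR)$ and $R$ is small, the term containing $V$ is at most $n/2$. Hence $R_{P_T}(h_{T-1})\le a/10$, except with probability $2(T+1)e^{-nb/(6C)}$. Condition on such an $h_{T-1}$, which is independent of the last sample, and write $P=P_T$.

\paragraph{A rough bound for each voter.}
Let $h$ be the output of \eqref{eq:step} on $m=\lfloor n/3\rfloor\ge n/5$ points from $P$, with empirical measure $\hP$. Put $\gamma=c\sqrt R/4$. Then $\beta+\gamma<c\sqrt R/2$, so $\psi_P(\gamma)\le\sqrt R/2$. For small $R$,
\[
m\ge\frac{V\log(1/c)}{5cR}\ge\frac{8C}{c\sqrt R}\Big(V\log\frac{16}{cR}+\log\frac2R\Big)\ge Cn_*(\beta,\gamma,\sqrt R/2,R).
\]
Let $h^*$ be as in the definition of $\G(I,\beta)$. Lemma~\ref{lem:step} gives an event of probability at least $1-R$ on which $R_P(h)\le\sqrt R$ and $\hP(\partial h)\le\hP(\partial h^*)$. Let $F=E_h$ on this event and $F=\emptyset$ otherwise, and set $p(z)=\Pr(z\in F)$. Then $\int p\,dP\le\sqrt R$. A majority errs only where two voters err, so its expected error is at most $3R+3\int p^2dP$. It remains to prove that $\int p^2dP=O(R/a)$.

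\paragraph{A differential inequality.}
Let $u_0=\sqrt R/a<1$ and $\kappa=V/m$, and define
\[
M(u)=P(\overline p>u)=P(\N(\{p>u\})),\qquad J(u)=\int_u^1M(s)\,ds .
\]
Fix $u\in[u_0,1]$ and let $U=\{\overline p>u\}$. For $s\ge u$, we have $P(p>s)\le a$ and $\partial\{p>s\}\subseteq U$. By \eqref{eq:iso} and Lemma~\ref{lem:osc}, applied to $P$ restricted to $U$,
\begin{equation}\label{eq:J}
J(u)\le R+\frac2c\sup_f\int_U(p\circ f^+-p\circ f^-)\,dP\le R+\frac2c\sup_f\E\,P(D_f),
\end{equation}
where $D_f=\{z\in U:f^+(z)\in F,\ f^-(z)\notin F\}$. We regard $\hP$ as including the hidden labels. Since $D_f\subseteq\partial F$, we have $\E\hP(D_f)\le\E\hP(\partial h^*)\le\beta$.

Fix $f$, and consider the sets obtained from $D_f$ by replacing $F$ with $E_{h'}$, $h'\in\cH$. Among $2m$ independent points, the number $k$ lying in $U$ is binomial with parameters $2m$ and $M(u)$. By Sauer's lemma, the number of traces is at most $\sum_{i\le V}\binom{2k}{i}\le x^{-V}(1+x)^{2k}$ for any $x\in(0,1]$. Its expectation is at most $x^{-V}e^{6mM(u)x}$. Taking $x=1/(1+M(u)/\kappa)$ gives
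\[
\Lambda\le V\log(1+M(u)/\kappa)+6V .
\]
Inequality \eqref{eq:vc} implies $P(D)\le2\hP(D)+\xi$. Integrating over the failure probability, we get $\E P(D_f)\le2\beta+C\kappa\log(e+M(u)/\kappa)$. With \eqref{eq:J} and $\beta\le cR$, this yields a universal $C_1\ge1$ such that
\[
J(u)\le5R+\frac{C_1\kappa}{c}\log\Big(e+\frac{M(u)}\kappa\Big)\qquad(u_0\le u\le1).
\]

\paragraph{Solving it.}
The function $W=c(J-5R)/(C_1\kappa)$ is Lipschitz and nonincreasing. Since $J'=-M$ almost everywhere, the last display gives $W'\le-(c/C_1)(e^W-e)$. If $W(u)\ge2$, then $W\ge2$ on $[u_0,u]$, and there $(e^{-W})'\ge c/(2C_1)$. Hence
\[
W(u)\le\max\Big\{2,\ \log\frac{2C_1}{c(u-u_0)}\Big\}\qquad(u_0<u\le1).
\]
Integrating and using \eqref{eq:budget}, we obtain $\int_{u_0}^1J\le5R+C\kappa\log(1/c)/c=O(R)$. On the other hand, $J(u)\ge\int(p-u)_+dP$, so $\int_{u_0}^1J\ge\frac12\int(p-u_0)_+^2dP$. Finally $p^2\le(p-u_0)_+^2+2u_0p$, and so $\int p^2dP\le O(R)+2R/a$.
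\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}, lower bound]
We give three constructions on graphs; $\mathfrak M$ is at least the largest of the three bounds. Here $\gtrsim$ hides constants depending on $a$ and $\eta$. Labels are deterministic in each construction, and it suffices to check expansion for subsets of the support.

Let $u=\min\{\eps_*/2,\eta\}\gtrsim\eps_*$. By \eqref{eq:fixed} and monotonicity, there is $c\in(0,1/8]$ with $c\ge c(u)$ and
\begin{equation}\label{eq:low}
u\le\frac\beta c+\frac{V\log(1/c)}{cn}.
\end{equation}
Indeed, take $c=c(u)$ if this is positive, and any small enough $c$ otherwise. Let $\ell=\lfloor1/(2c)\rfloor\ge\max\{4,1/(4c)\}$.

\paragraph{The sampling term.}
Join two hubs $o^+,o^-$ by $V$ paths with $2\ell$ inner vertices each. Group the inner vertices of each path into $\ell$ cells of two consecutive vertices. For $j\in[\ell]^V$, let $h_j$ give $o^\pm$ the label $\pm1$ and change sign on path $i$ in the middle of cell $j_i$. A shattered set contains no hub and at most one vertex of each path, so this class has VC dimension at most $V$. Put
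\[
q=\min\Big\{\frac{\log(\ell-1)}{2n},\ \frac{u}{V\ell}\Big\}.
\]
Let $P^j$ give mass zero to cell $j_i$ of each path $i$, mass $q/2$ to every other inner vertex, and the remaining mass equally to the hubs. Label it by $h_j$. Then $h_j$ has zero error and zero boundary mass.

We check expansion. Each hub has mass greater than $a$. So a set $E$ with $P^j(E)\le a$ contains no hub and has mass at most $u$. On each monochromatic part of a path that meets $E$, take the vertex of $E$ nearest the hub of that color. Its neighbor toward the hub lies in $\N(E)\setminus E$. If some such neighbor is a hub, the mass gained exceeds $a$. Otherwise each such part gains $q/2$ and has mass at most $\ell q$. In both cases the gain is at least $P^j(E)/(2\ell)\ge cP^j(E)\ge I(P^j(E))$.

Let $P_0=\cdots=P_{T-1}$ be uniform on the two labeled hubs, and let $P_T=P^j$ with $j$ uniform. The last step has total variation at most $u\le\eta$, so this is an $\eta$-gradual sequence in $\G(I,\beta)$. Given the data, the $j_i$ are independent, and each is uniform on the cells of path $i$ that contain no sample. Let $j'$ be an independent draw from this posterior. The cells strictly between $j_i$ and $j'_i$ have opposite labels under $P^j$ and $P^{j'}$. Hence any learner's output $h$ satisfies
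\[
2\,\E R_{P^j}(h)=\E\big[R_{P^j}(h)+R_{P^{j'}}(h)\big]\ge q\sum_{i=1}^V\E\big(|j_i-j_i'|-1\big)_+ .
\]
The law of $(j_i,j_i')$ is invariant under permutations of the cells. Given $j_i\ne j'_i$, the mean of $|j_i-j_i'|-1$ is therefore $(\ell-2)/3$. Each of the $\ell-1$ cells of positive mass on path $i$ is empty with probability $(1-q)^n\ge e^{-2qn}\ge1/(\ell-1)$. Multinomial counts are negatively associated \cite{dr}, so all these cells are occupied with probability at most $(1-\frac1{\ell-1})^{\ell-1}\le1/e$. Thus $\Pr(j_i\ne j_i')\ge(1-1/e)/2$, and
\[
\mathfrak M\gtrsim V\ell q\gtrsim\min\Big\{u,\frac{V\log(1/c)}{cn}\Big\}.
\]

\paragraph{The boundary term.}
Use a single path, and let $P_T$ give every inner vertex mass $q/2$, where now $q=\min\{\beta,u/\ell\}$. Place the sign change in either the first or the last cell. The boundary mass is $q\le\beta$, and expansion and gradualness hold as before. The two choices have the same marginal and opposite labels on $\ell-2$ cells. So $\mathfrak M\ge(\ell-2)q/2\gtrsim\min\{u,\beta/c\}$. Together with \eqref{eq:low}, the first two constructions give $\mathfrak M\gtrsim\eps_*$.

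\paragraph{The horizon term.}
Let $b=I(a)\le1/32$. If $b=0$, then $\eps_*=a$ and we are done. Otherwise let $k=\lfloor1/(2b)\rfloor\ge\max\{16,1/(4b)\}$, and take the cycle on $2k+4$ vertices. Let $Q_j$ be uniform on the vertices $j+1,\ldots,j+k$, labeled $+1$, and $j+k+3,\ldots,j+2k+2$, labeled $-1$. The half-cycles form a class of VC dimension two, and $\{j,\ldots,j+k+1\}$ has zero error and zero boundary mass under $Q_j$. A set of mass in $(0,a]$ gains at least one vertex, of mass $1/(2k)\ge b$. So $Q_j\in\G(I,\beta)$.

A rotation by one vertex is a $0$-close step, and a rotation by $s\le k$ vertices has total variation $s/k$. Rotations by up to $\max\{1,\lfloor\eta k\rfloor\}\ge\eta k/2$ vertices are therefore allowed. A half-turn of $k+2$ vertices can thus be made in $L=\lceil4/\eta\rceil$ steps. It restores the marginal and reverses all labels.

Suppose $T\ge L$. Start at $Q_0$. In each of $\lfloor T/L\rfloor$ blocks of $L$ steps, let an independent fair coin decide whether to stand still or to make a half-turn, and stand still in the remaining steps. The marginals within a block depend only on its own coin. Any two marginals are uniform on $2k$ vertices and share at least $2k-4$ of them. Hence the data of a block have equal likelihood under both values of its coin with probability at least
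\[
(1-2/k)^{nL}\ge e^{-16Lbn}=:\omega .
\]
If this happens in any block, the parity of the number of half-turns is uniform given the data, and the conditional expected error is $1/2$. Therefore
\[
\mathfrak M\ge\tfrac12\big(1-(1-\omega)^{\lfloor T/L\rfloor}\big)\gtrsim\min\{1,T\omega\}.
\]
Suppose instead that $T<L$. Since $I(s)\le sb/a$, we have $\eps_*\ge a\min\{1,1/(bn)\}\ge a\omega\gtrsim T\omega$. The same bound then follows from $\mathfrak M\gtrsim\eps_*$.
\end{proof}

\section{Proofs of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Here $\Lambda\le2V\log(4en/V)$. The function $x\mapsto\log(4ex)/x$ decreases for $x\ge1$, and $(b+\gamma)/\gamma^2\le2/\gamma^2$. So the assumed sample size gives $\xi\le\gamma^2/(b+\gamma)\le\gamma$ in \eqref{eq:vc}. Let $x=|P(D)-\hP(D)|$. Under the hypothesis of (a), $x^2\le\xi(b+x)$. Since $x^2/(b+x)$ is increasing for $x>0$, this forces $x\le\gamma$. Part (b) follows from $\sqrt{\xi w}\le(\xi+w)/2$.
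\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $B$ be the event that $\widehat L(h)<v-s$ for some $h\in\K$, and suppose that $\Pr(B)>0$. Then $v-s>0$. On $B$, let $h_B$ be the first such $h$ in a fixed enumeration, and let $Q$ be the law of $h_B$ conditional on $B$. This is a nonrandom distribution on $\K$.

Fix $f$, and let $B_f$ be the event in the hypothesis. On $B\setminus B_f$ we have $L(h_B,f)\le\widehat L(h_B)<v-s$. On $B\cap B_f$ we have $L(h_B,f)\le1$. Hence
\[
\E_{h\sim Q}L(h,f)\le v-s+\Pr(B_f\mid B)\le v-s+\frac p{\Pr(B)}.
\]
The supremum of the left side over $f$ is at least $v$. Therefore $\Pr(B)\le p/s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:osc}]
The sets $\{\overline q>u\}=\N(\{q>u\})$ and $\{\underline q<u\}=\N(\{q<u\})$ are open, so $\overline q$ and $\underline q$ are Borel. Moreover,
\[
\{\underline q<u<\overline q\}\subseteq\partial\{q>u\}\subseteq\{\underline q\le u<\overline q\}.
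\]
The outer sets have equal measure for all but countably many $u$. Fubini's theorem gives the first equality.

In the second equality, the supremum is clearly at most $\int\osc q\,d\mu$. For the reverse, choose points $x_1,x_2,\ldots$ such that the pairs $(x_i,q(x_i))$ are dense in the graph of $q$. This is possible because the graph is a subset of a separable metric space. Since $\N(x)$ is open, $\overline q(x)$ and $\underline q(x)$ are the supremum and infimum of $q(x_i)$ over $x_i\in\N(x)$. Given $\zeta>0$, let $f^+(x)$ be the first $x_i\in\N(x)$ with $q(x_i)>\overline q(x)-\zeta$, and let $f^-(x)$ be the first with $q(x_i)<\underline q(x)+\zeta$. These maps are Borel, and $q\circ f^+-q\circ f^-\ge\osc q-2\zeta$. Let $\zeta\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Fix $h^*\in\cH$ with $R_P(h^*)\le a/100$ and $P(\partial h^*)\le\beta_P+\gamma/4$. With probability at least $1-\delta$, the following three statements hold.
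\begin{enumerate}
\item The inequalities of Lemma~\ref{lem:dev}(b) hold for all disagreement sets.
\item $\hP(\partial h^*)\le\beta_P+\gamma/2$, by Lemma~\ref{lem:dev}(a).
\item The conclusion of Theorem~\ref{thm:repair} holds with $b=\beta+\gamma$, accuracy $\gamma/2$, repair size $\eps/2$, and $\nu$ the marginal of $\frac12(P+P')$.
\end{enumerate}
None of them depends on $h^\circ$.

A hypothesis with error at most $a/100$ disagrees with $h^\circ$ on mass at most $0.11a$, hence on empirical mass at most $0.23a$. So it is feasible. In particular, the minimizer $h$ satisfies $\hP(\partial h)\le\hP(\partial h^*)\le\beta_P+\gamma/2$. Feasibility of $h$ gives $P(h\ne h^\circ)\le0.51a$, and so $R_P(h)\le0.61a$.

Let $g$ be the repair of $h$. It differs from $h$ with probability at most $\eps$ under both $P$ and $P'$. Thus $R_P(g)\le a$ and $P(\partial g)\le\beta_P+\gamma$, which gives $R_P(g)\le\psi_P(\gamma)$ and $R_P(h)\le\psi_P(\gamma)+\eps$. Applying \eqref{eq:transfer} to $g$,
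\[
R_{P'}(h)\le R_{P'}(g)+\eps\le\psi_P(\gamma)+\beta+\gamma+\eta+\eps\le a/20 .\qedhere
\]
\end{proof}

\end{document}
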